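\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\usepackage[ruled,norelsize]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\rms}{\operatorname{rms}}

\begin{document}
\begin{frontmatter}

\title{Near-optimal finite horizon model reduction of linear time-varying systems from a horizon-independent number of simulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper shows that a linear time-varying (LTV) system can be reduced almost optimally in the finite horizon $H_2$ norm from a number of simulations that is independent of the horizon, the dimensions and the rate of variation of the system. A randomized iteration is proposed that starts from the zero model and uses $O(r)$ exact simulations of the system and of its adjoint per step. After a final refinement, its root mean square error is at most $1+\epsilon$ times the global optimum of order $r$, plus $\delta$ times the norm of the system, plus discretization terms that can be made arbitrarily small without increasing the number of simulations. An explicit model of order $O(r/\epsilon)$ requires $O(r\log(1/\delta)+r/\epsilon^3)$ simulations. A model of order $r$ requires $O(r\log(1/\delta)+r/\epsilon^6)$ simulations and one offline global minimization. The linear dependence on $r$ is optimal. The same counts hold for quasiseparable approximation of an arbitrary square matrix from matrix-vector products.
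\end{abstract}
\end{frontmatter}

\section{Introduction}

Large linear time-varying (LTV) models arise when a distributed system is linearized along a trajectory or has moving loads. Their Gramians are often too large to compute, and sometimes only a simulator and its adjoint are available. The natural measure of the cost of reducing such a model is then the number of simulations.

Balanced truncation of LTV systems \cite{SSV,VK,SR} needs both Gramians. Finite horizon $H_2$ optimal reduction was studied in discrete time by Melchior, Van Dooren and Gallivan \cite{MVG}, and in continuous time by Das, Krishnaswamy and Majhi \cite{DKM}. The two-sided iterative algorithm (FH TSIA) of \cite{DKM} is attractive because one step costs only $r$ forward and $r$ adjoint simulations, where $r$ is the reduced order. However, it is initialized by balanced truncation, it has no convergence proof, and it aims at a stationary point. This raises a basic question. How many simulations are needed to compete with the \emph{globally} best model of order $r$?

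On a grid with $N$ points, this is a question about approximating a matrix by a semiseparable one \cite{DV} from matrix-vector products. For low-rank approximation, the number of products does not depend on $N$ \cite{HMT}. For rank-structured matrices, $O(r)$ products are known to suffice when the structure is exact \cite{LM,HT}. For arbitrary matrices, the closest guarantees concern hierarchical classes that contain the semiseparable one. A factor $1+\epsilon$ is obtained in \cite{Chen} from $O(r\log^4N/\epsilon^3)$ products. A factor $O(\log(N/r))$ in the squared error is obtained in \cite{Amsel} from $O(r\log(N/r))$ products. Both counts diverge as the horizon grows or the grid is refined.

This paper gives a count that is independent of $N$, at the price of an additive error that halves at each iteration. The contributions are the following. Firstly, a Gaussian sketch with $l$ columns is shown to preserve the pairing of a Gram matrix with all symmetric semiseparable contractions of order $k$ simultaneously, up to $O(\sqrt{k/l})$ times its trace in expectation (Theorem \ref{sketch}). Secondly, this inequality is used to build a two-sided iteration that approaches the global optimum, up to a constant factor, at a geometric rate. One more accurate step lowers the factor to $1+\epsilon$ (Theorems \ref{matrix} and \ref{main}). The resulting model has order $O(r/\epsilon)$, and order $r$ is reached by an offline minimization. Finally, two examples show that $\Omega(r)$ simulations are necessary and that the adjoint is indispensable.

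Several ingredients are borrowed. The sweep of Subsection \ref{sweep} is the Frequent Directions algorithm \cite{Lib,GLPW}, read as a lossless filter. Theorem \ref{sketch} is a semiseparable, additive counterpart of projection-cost preservation \cite{Cohen}. Its proof uses a decomposition into scales of the kind familiar for trace class Hankel operators \cite{Peller}. Estimation of rows in \emph{known} subspaces from Gaussian products appears in \cite{Sparse,GO}, whereas here the subspaces have to be found. The outer loop is an iterative hard thresholding with approximate projections \cite{HIS}.

Section \ref{prelim} states the problem and its matrix form. Section \ref{results} develops the scheme and proves the error bounds. Section \ref{examples} contains the two examples, and Section \ref{conclusion} concludes.

\noindent\textit{\underline{Notations}: The symbols $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Euclidean or induced norm, the Frobenius norm and the trace norm. Inner products and distances of matrices are those of $\|\cdot\|_F$. The sum of the $q$ largest squared singular values of $M$ is $\|M\|_{(q)}^2$. For a random variable $z$, $\rms z=(\E z^2)^{1/2}$. A sketch of width $l$ is a matrix with $l$ columns and independent $\mathcal N(0,1/l)$ entries. The letter $c$ denotes an absolute constant that may change between occurrences. All constants in $O(\cdot)$ are absolute.}

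\section{Preliminaries}\label{prelim}

\subsection{The finite horizon $H_2$ problem}

Let $\Sigma$ be the system
\begin{equation*}
\dot x=A(t)x+B(t)u,\quad y=C(t)x,\quad x(t_0)=0,
\end{equation*}
with $n$ states, $m$ inputs, $p$ outputs and continuous coefficients on $[t_0,t_f]$. Let $\phi$ be its state transition matrix. Its impulse response is $h(t,\tau)=C(t)\phi(t,\tau)B(\tau)$ for $\tau\le t$, and zero otherwise. Following \cite{DKM}, put
\begin{equation*}
\|\Sigma\|^2=\|h\|^2=\int_{t_0}^{t_f}\!\!\int_{t_0}^{t_f}\|h(t,\tau)\|_F^2\,d\tau\,dt .
\end{equation*}
Let $\mathrm{opt}_r$ be the infimum of $\|\Sigma-\Sigma_r\|$ over all systems $\Sigma_r$ of order $r$ with continuous coefficients.

A \emph{forward simulation} returns $y$ for a chosen $u$. An \emph{adjoint simulation} returns $B^Tz$ for a chosen $v$, where
\begin{equation*}
-\dot z=A(t)^Tz+C(t)^Tv,\qquad z(t_f)=0 .
\end{equation*}
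Simulations and arithmetic are assumed exact. No other access to $\Sigma$ is used.

\subsection{Matrices of order $r$}\label{grid}

A \emph{partitioned matrix} $M$ has $N$ columns, and its rows are divided into consecutive, possibly empty, groups $M_1,\dots,M_N$. Let $e_j$ be the unit vectors of $\R^N$, and let $E_j$ project onto the first $j$ coordinates. Let $P_j$ project onto the row groups with index larger than $j$. The causal part $M_-$ has the groups $M_iE_{i-1}$, so that $P_jME_j=P_jM_-E_j$. Define the closed cone
\begin{equation*}
\cL_r=\{M=M_-:\ \rank(P_jME_j)\le r\text{ for all }j\}.
\end{equation*}
Clearly $\cL_r\pm\cL_q\subset\cL_{r+q}$. By the realization theorem \cite[Ch.~3]{DV}, $\cL_r$ consists of the input-output matrices of the recursions
\begin{equation}\label{rec}
x_j=A_jx_{j-1}+B_ju_j,\qquad y_j=C_jx_{j-1},
\end{equation}
with $x_j\in\R^r$ and $x_0=0$. We also use the seminorm
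\begin{equation*}
|M|_q=\sup\{\langle M,G\rangle:\ G\in\cL_q,\ \|G\|_F\le1\}.
\end{equation*}
It satisfies $|M|_q=|M_-|_q\le\|M\|_F$.

Now divide $[t_0,t_f]$ into finitely many cells. Using normalized indicator functions as bases, identify matrices isometrically with kernels that are constant on products of cells. Let $H$ be the orthogonal projection of $h$ onto these kernels. The $p$ rows of the $i$th cell form group $(i-1)m+1$, and the other groups are empty. Then $H_-$ retains the blocks in which the input cell strictly precedes the output cell. Three facts follow.
\begin{itemize}
\item A product with $H$ or $H^T$ is one simulation with a piecewise constant input, followed by cell averaging.
\item If $\Sigma$ has order $q$, then $H_-\in\cL_q$, because $P_jHE_j$ factors through the state at a grid point.
\item The \emph{grid error} $\Delta=\|h-H_-\|$ tends to zero with the mesh width. Indeed, step kernels are dense, and the total area of the diagonal cells tends to zero.
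\end{itemize}
By orthogonality, $\Delta^2=\|h-H\|^2+\|H-H_-\|_F^2$. Applying the second fact to reduced models gives $\dist(H_-,\cL_r)\le\mathrm{opt}_r$, and hence
\begin{equation}\label{transfer}
\dist(H,\cL_r)\le\mathrm{opt}_r+\Delta .
\end{equation}

\subsection{Two known inequalities}

The first is the matrix deviation inequality.

\begin{prop}\cite{LMPV}\label{dev}
Let $\mathcal K$ be a subset of the unit ball of $\R^d$, let $\Psi\in\R^{d\times l}$ be a sketch, and let $g$ be a standard Gaussian vector. Put
\begin{equation*}
\zeta=\sup_{x\in\mathcal K}\big|\|\Psi^Tx\|_2-\|x\|_2\big|,\qquad
\gamma=\E\sup_{x\in\mathcal K}|g^Tx|.
\end{equation*}
Then $\E\zeta\le c\gamma/\sqrt l$.
\end{prop}

Since $\zeta$ is a $1$-Lipschitz function of $\Psi$, the Gaussian Poincar\'e inequality bounds its variance by $1/l$. Therefore
\begin{equation}\label{dev2}
\E\zeta^2\le c(\gamma^2+1)/l .
\end{equation}
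The second is the Hardy--Littlewood inequality. If $f^*(a)$ is the supremum of the averages of $|f|$ over intervals centred at $a$, then $\|f^*\|_{L_2(\R)}\le c\|f\|_{L_2(\R)}$.

\section{Near-optimal finite horizon model order reduction from simulations}\label{results}

The reduced state equation will be obtained from adjoint simulations, and the reduced output equation from forward simulations. We begin with the deterministic part of the construction.

\subsection{A lossless sweep}\label{sweep}

Let $k\ge2$, and let $S_1,\dots,S_N$ be matrices with $N$ columns. The \emph{sweep of size $k$} starts from $X_0=0\in\R^{(k-1)\times N}$. At step $j$, it forms
\begin{equation*}
Z_j=\begin{bmatrix}X_{j-1}\\ e_j^T\end{bmatrix},\qquad
Z_jS_j^TS_jZ_j^T=U\operatorname{diag}(\lambda_i)U^T,
\end{equation*}
with $U$ orthogonal and $\lambda_1\ge\dots\ge\lambda_k$. Put $d_j=\lambda_k$ and $\Theta=\operatorname{diag}(d_j/\lambda_i)$, where $0/0=1$. Then set
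\begin{equation*}
V_j=\Theta^{1/2}U^TZ_j,\qquad
\begin{bmatrix}X_j\\0\end{bmatrix}=(I-\Theta)^{1/2}U^TZ_j .
\end{equation*}
The last row vanishes because the last entry of $\Theta$ is $1$. The second formula defines $A_j$ and $B_j$ such that
\begin{equation}\label{filter}
X_j=A_jX_{j-1}+B_je_j^T .
\end{equation}
Thus $X_ju$ is the state of a filter, and $V_ju$ is what the filter forgets at step $j$.

\begin{lem}\label{basic}
The sweep satisfies
\begin{align}
X_j^TX_j+\textstyle\sum_{i\le j}V_i^TV_i&=E_j,\label{lossless}\\
V_jS_j^TS_jV_j^T&=d_jI_k.\label{flat}
\end{align}
Moreover, $V_j=V_jE_j$, and for $i\ge j$ the rows of $V_iE_j$ lie in the row space of $Z_j$.
\end{lem}
\begin{pf}
We have
\begin{equation*}
X_j^TX_j+V_j^TV_j=Z_j^TZ_j=X_{j-1}^TX_{j-1}+e_je_j^T .
\end{equation*}
Summation gives \eqref{lossless}, which implies $V_j=V_jE_j$ and $X_j=X_jE_j$. Equation \eqref{flat} follows from the choice of $\Theta$. The last claim is clear for $i=j$. For $i>j$, the nonzero rows of $Z_iE_j$ are rows of $X_{i-1}E_j=A_{i-1}\cdots A_{j+1}X_j$.
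\end{pf}

By \eqref{lossless}, the matrix obtained by stacking the $V_j$ is a contraction. For matrices of compatible sizes, this gives
\begin{equation}\label{bessel}
\begin{split}
\textstyle\sum_j\|MV_j^T\|_F^2&\le\|M\|_F^2,\\
\textstyle\|\sum_jL_jV_j\|_F^2&\le\textstyle\sum_j\|L_j\|_F^2 .
\end{split}
\end{equation}
For a partitioned matrix $R$, let $\Pi(R)$ have the row groups $R_iX_{i-1}^TX_{i-1}$. By \eqref{filter}, it has a realization \eqref{rec} with $C_i=R_iX_{i-1}^T$. Hence $\Pi(R)\in\cL_{k-1}$.

\begin{lem}\label{error}
Let $q\le k$, $L_j=P_jRV_j^T$ and $\kappa=\sum_j\|L_j\|_{(q)}^2$. Then
\begin{align}
\|R_--\Pi(R)\|_F^2&\le\textstyle\sum_j\|L_j\|_F^2\nonumber\\
&\le\dist(R_-,\cL_q)^2+\kappa,\label{errF}\\
|R-\Pi(R)|_q^2&\le\kappa.\label{errD}
\end{align}
\end{lem}
\begin{pf}
By \eqref{lossless}, the $i$th group of $R_--\Pi(R)$ is $\sum_{j<i}R_iV_j^TV_j$. Thus $R_--\Pi(R)=\sum_jL_jV_j$, and \eqref{bessel} gives the first inequality.

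Let $G\in\cL_q$. Since $V_j=V_jE_j$, the matrix $P_jGV_j^T$ has rank at most $q$, and $L_j=P_jR_-V_j^T$. The Eckart--Young theorem yields
\begin{equation*}
\|L_j\|_F^2-\|L_j\|_{(q)}^2\le\|(R_--G)V_j^T\|_F^2 .
\end{equation*}
Summing and using \eqref{bessel} proves \eqref{errF}. The same rank bound gives
\begin{align*}
\langle R_--\Pi(R),G\rangle&=\textstyle\sum_j\langle L_j,P_jGV_j^T\rangle\\
&\le\textstyle\sum_j\|L_j\|_{(q)}\|GV_j^T\|_F\le\sqrt\kappa\,\|G\|_F ,
\end{align*}
which is \eqref{errD}.
\end{pf}

The usual Frequent Directions estimate \cite{GLPW} now compresses a model that is already known.

\begin{cor}\label{compress}
Let $K=K_-$. Let $\mathcal C(K)=\Pi(K)$ for the sweep of size $2r$ with $S_j=P_jK$. Then $\mathcal C(K)\in\cL_{2r}$ and
\begin{equation*}
\|K-\mathcal C(K)\|_F\le\sqrt2\,\dist(K,\cL_r).
\end{equation*}
\end{cor}
\begin{pf}
By \eqref{flat}, the $2r$ singular values of $L_j$ are equal. For $q=r$, therefore, $\kappa=\frac12\sum_j\|L_j\|_F^2$. Substitute this in \eqref{errF}.
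\end{pf}

\subsection{A sketching inequality independent of the horizon}

For an unknown $R$, we shall run the sweep on $\Psi^TR$. The filter then depends on $\Psi$ through $N$ successive choices, so an estimate that is uniform over all filters is required. Let $\mathcal T_k$ be the set of symmetric $T\in\R^{N\times N}$ with
\begin{equation*}
\|T\|_2\le1,\qquad \rank\big((I-E_j)TE_j\big)\le k\ \text{ for all }j .
\end{equation*}

\begin{thm}\label{sketch}
There is an absolute constant $c_0$ with the following property. Let $R$ be any real matrix with $N$ columns, let $2\le k\le l$, and let $\Psi$ be a sketch of width $l$. Put $\Gamma=\Psi\Psi^T-I$. Then
\begin{equation*}
\E\sup_{T\in\mathcal T_k}|\langle R^T\Gamma R,T\rangle|\le c_0\sqrt{k/l}\;\|R\|_F^2 .
\end{equation*}
\end{thm}
\begin{pf}
We first change the clock so that the energy of $R$ is spread evenly. We then decompose $T$ into scales. A maximal function controls all scales at once, which avoids a union bound.

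\emph{Step 1: removal of a low-rank part.} Run the sweep of size $k$ with $S_j=R$ for all $j$. This sweep does not depend on $\Psi$. By \eqref{lossless}, $R=R'+R''$, where
\begin{equation*}
R'=R\textstyle\sum_jV_j^TV_j,\qquad R''=RX_N^TX_N .
\end{equation*}
We have $R^T\Gamma R-R'^T\Gamma R'=R^T\Gamma R''+R''^T\Gamma R'$. Each term on the right has rank less than $k$, and is obtained from $R^T\Gamma R$ by multiplication with contractions. Together they contribute at most $2\sqrt k\,\|R^T\Gamma R\|_F$ to the supremum. The Gaussian fourth moment formula gives
\begin{equation*}
\E\|R^T\Gamma R\|_F^2=\frac{\|R\|_F^4+\|R^TR\|_F^2}{l}\le\frac{2\|R\|_F^4}{l}.
\end{equation*}
It therefore remains to treat $R'$.

\emph{Step 2: a new clock.} By \eqref{flat} and \eqref{bessel},
\begin{equation}\label{D}
D:=\textstyle\sum_jd_j\le\|R\|_F^2/k .
\end{equation}
Divide $[0,D)$ into consecutive intervals of lengths $d_j$. For $s$ in the $j$th interval, put
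\begin{equation*}
F(s)=d_j^{-1/2}RV_j^T,\qquad W(s)=d_j^{-1/2}V_j .
\end{equation*}
Set both functions to zero outside $[0,D)$. By \eqref{flat}, $F(s)$ has $k$ orthonormal columns on $[0,D)$. Also $RV_j^T=0$ when $d_j=0$, so $R'=\int F(s)W(s)\,ds$. By symmetry,
\begin{multline}\label{double}
\langle R'^T\Gamma R',T\rangle=\\
2\iint_{s>s'}\langle F(s)^T\Gamma F(s'),\,W(s)TW(s')^T\rangle\,ds\,ds' .
\end{multline}
The map $\mathcal W:u\mapsto W(\cdot)u$ is a contraction from $\R^N$ to $L_2(\R;\R^k)$. Hence $\widetilde T=\mathcal WT\mathcal W^*$ is a contraction, with kernel $W(s)TW(s')^T$.

Let $a$ lie in the $j$th interval, and write $1_{>a}$ and $1_{<a}$ for the truncation operators. The range of $\mathcal W^*1_{<a}$ lies in that of $E_j$. Split
\begin{equation*}
TE_j=E_jTE_j+(I-E_j)TE_j .
\end{equation*}
Lemma \ref{basic} gives $\rank(1_{>a}\mathcal WE_j)\le k$, and the second summand has rank at most $k$. Thus $1_{>a}\widetilde T1_{<a}$ is a contraction of rank at most $2k$, and
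\begin{equation}\label{trace}
\|1_{>a}\widetilde T1_{<a}\|_*\le2k .
\end{equation}

\emph{Step 3: decomposition into scales.} For $b>0$, let
\begin{equation*}
I^+_{a,b}=(a+b,a+2b],\qquad I^-_{a,b}=[a-2b,a-b).
\end{equation*}
Let $\widetilde T_{a,b}$ be the part of $\widetilde T$ that maps $I^-_{a,b}$ to $I^+_{a,b}$. For $s>s'$, consider
\begin{equation}\label{unity}
c_1=\int_0^\infty\!\!\int_\R 1[s\in I^+_{a,b}]\,1[s'\in I^-_{a,b}]\,\frac{da\,db}{b^2}.
\end{equation}
This integral is positive. It is finite, since only $a\in(s',s)$ and $(s-s')/4\le b\le(s-s')/2$ contribute. By translation and scaling, it does not depend on $s$ and $s'$.

For an interval $U$, define $\mathcal F_Uf=\int_UF(s)f(s)\,ds$ on $L_2(U;\R^k)$. Its norm is at most $|U|^{1/2}$. Hence the set
\begin{equation*}
\mathcal K_a=\{|U|^{-1/2}\mathcal F_Uf:\ U\text{ centred at }a,\ \|f\|_{L_2}\le1\}
\end{equation*}
lies in the unit ball. Put $\xi(a)=\sup_{x\in\mathcal K_a}|x^T\Gamma x|$.

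The kernel $F(s)^T\Gamma F(s')$ on $I^+_{a,b}\times I^-_{a,b}$ is a block of the self-adjoint operator $\mathcal F_U^*\Gamma\mathcal F_U$, where $U=[a-2b,a+2b]$. Its operator norm is therefore at most $4b\,\xi(a)$. Insert \eqref{unity} into \eqref{double}. Fubini's theorem applies because the kernels are bounded and have compact support. The duality of the operator and trace norms gives
\begin{equation*}
|\langle R'^T\Gamma R',T\rangle|\le\frac8{c_1}\int_0^D\xi(a)\int_0^\infty\|\widetilde T_{a,b}\|_*\frac{db}{b}\,da .
\end{equation*}
Fix $a$ and $b\in[1,2)$. The blocks $\widetilde T_{a,2^ib}$, $i\in\mathbb Z$, belong to $1_{>a}\widetilde T1_{<a}$. They have disjoint input intervals and disjoint output intervals. By the pinching inequality and \eqref{trace}, their trace norms sum to at most $2k$. The inner integral is thus at most $2k\ln2$, and
\begin{equation}\label{reduced}
\sup_{T\in\mathcal T_k}|\langle R'^T\Gamma R',T\rangle|\le ck\int_0^D\xi(a)\,da .
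\end{equation}

\emph{Step 4: a maximal inequality.} Let $\zeta(a)$ and $\gamma(a)$ be the quantities of Proposition \ref{dev} for the deterministic set $\mathcal K_a$. Put $f_g(s)=\|F(s)^Tg\|_2^2$. By the definition of $\mathcal K_a$,
\begin{equation*}
\sup_{x\in\mathcal K_a}|g^Tx|^2=f_g^*(a).
\end{equation*}
For $s\in[0,D)$, the variable $f_g(s)$ is chi-squared with $k$ degrees of freedom. The Cauchy--Schwarz and Hardy--Littlewood inequalities give
\begin{align*}
\int_0^D\gamma(a)^2da&\le\E\int_0^Df_g^*(a)\,da\le c\sqrt D\,\big(\E\|f_g\|_{L_2}^2\big)^{1/2}\\
&=cD\sqrt{k^2+2k}.
\end{align*}
By \eqref{dev2}, $\int_0^D\E\zeta(a)^2da\le cDk/l$. Since $\xi\le\zeta^2+2\zeta$ and $k\le l$, another use of the Cauchy--Schwarz inequality yields
\begin{equation*}
\E\int_0^D\xi(a)\,da\le cD\sqrt{k/l}.
\end{equation*}
Combining this with \eqref{reduced} and \eqref{D} proves the theorem.
\end{pf}

\subsection{Estimation of a residual}

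Given an integer $q\ge1$ and $\eta\in(0,1)$, set
\begin{equation}\label{sizes}
k=\lceil2q/\eta\rceil,\qquad l=\lceil4(c_0+1)^2k/\eta^2\rceil .
\end{equation}
Draw independent sketches $\Psi$ and $\Omega$ of width $l$. Run the sweep of size $k$ with $S_j=S:=\Psi^TR$ for all $j$. Define $\widehat R\in\cL_{k-1}$ by its row groups
\begin{equation}\label{estimate}
\widehat R_i=(R_i\Omega)(X_{i-1}\Omega)^TX_{i-1}.
\end{equation}
This construction uses $R$ only through $R^T\Psi$ and $R\Omega$.

\begin{prop}\label{step}
For every partitioned matrix $R$,
\begin{align}
\E\|R_--\widehat R\|_F^2&\le\dist(R_-,\cL_q)^2+\eta\|R\|_F^2,\label{stepF}\\
\E|R-\widehat R|_q^2&\le2\eta\|R\|_F^2.\label{stepD}
\end{align}
\end{prop}
\begin{pf}
Let $Q_j$ project onto $q$ leading right singular vectors of $RV_j^T$, and put $T=\sum_jV_j^TQ_jV_j$. By \eqref{lossless}, $0\preceq T\preceq I$. Further,
\begin{equation*}
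(I-E_j)TE_j=\textstyle\sum_{i>j}(I-E_j)V_i^TQ_iV_iE_j .
\end{equation*}
By Lemma \ref{basic}, the rows of this matrix lie in the row space of $Z_j$. Hence $T\in\mathcal T_k$.

The quantity $\kappa$ of Lemma \ref{error} satisfies
\begin{equation*}
\kappa\le\langle R^TR,T\rangle=\langle S^TS,T\rangle-\langle R^T\Gamma R,T\rangle .
\end{equation*}
By \eqref{flat} and \eqref{bessel}, $\langle S^TS,T\rangle=q\sum_jd_j\le(q/k)\|S\|_F^2$. Since $\E\|S\|_F^2=\|R\|_F^2$, Theorem \ref{sketch} gives
\begin{equation}\label{kappa}
\E\kappa\le\big(q/k+c_0\sqrt{k/l}\big)\|R\|_F^2 .
\end{equation}

Now condition on $\Psi$. The mean of $\widehat R$ is $\Pi(R)$. Let $\rho$ be a row of $R_i$, and let $Y=X_{i-1}^TX_{i-1}$, a contraction of rank at most $k-1$. Then
\begin{equation*}
\E\|\rho(\Omega\Omega^T-I)Y\|_2^2=\frac{\|\rho\|_2^2\|Y\|_F^2+\|\rho Y\|_2^2}{l}\le\frac kl\|\rho\|_2^2 .
\end{equation*}
Summing over the rows and using \eqref{kappa} and \eqref{sizes}, we obtain
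\begin{equation*}
\E\kappa+\E\|\widehat R-\Pi(R)\|_F^2\le\eta\|R\|_F^2 .
\end{equation*}
The bias-variance decomposition and \eqref{errF} now give \eqref{stepF}. By \eqref{errD},
\begin{equation*}
|R-\widehat R|_q^2\le2\kappa+2\|\widehat R-\Pi(R)\|_F^2 ,
\end{equation*}
which gives \eqref{stepD}.
\end{pf}

\subsection{A randomized two-sided model reduction scheme}

Algorithm \ref{alg} estimates the current residual, adds the estimate to the model, and compresses the sum. Its inputs to the simulator do not depend on earlier outputs, so all simulations can be run in parallel beforehand.

\begin{algorithm}
\caption{Randomized two-sided iteration}\label{alg}
\KwIn{Products with $H$ and $H^T$; order $r$; number of iterations $J$; final accuracy $\eta_f$.}
\KwOut{A realization of $K=K_{J+1}$.}
Set $G_0=0$ and $q=3r$\;
\For{$\nu=1,\dots,J+1$}{
1. Take $\eta=1/25$ if $\nu\le J$, and $\eta=\eta_f$ otherwise. Choose $k,l$ by \eqref{sizes}\;
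2. Draw fresh sketches and obtain $H^T\Psi$, $H\Omega$\;
3. For $R=H-G_{\nu-1}$, compute $\widehat R$ by \eqref{estimate}\;
4. Set $K_\nu=G_{\nu-1}+\widehat R$. If $\nu\le J$, set $G_\nu=\mathcal C(K_\nu)$\;
}
\end{algorithm}

\begin{thm}\label{matrix}
Let $H$ be any partitioned matrix, let $r\ge1$, and put $\omega=\dist(H,\cL_r)$. The iterates $G_\nu\in\cL_{2r}$ satisfy
\begin{equation}\label{rate}
\rms\|H-G_\nu\|_F\le8\omega+2^{-\nu}\|H\|_F .
\end{equation}
Let $0<\epsilon\le1$, $0<\delta\le1/2$ and $J=\lceil\log_2(1/\delta)\rceil$. Then
\begin{equation}\label{goal}
\rms\|H-G\|_F\le(1+\epsilon)\omega+\delta\|H\|_F
\end{equation}
in each of the following cases.

(a) $\eta_f=\epsilon/64$ and $G=K$. This model has order $O(r/\epsilon)$, and $O(r\log(1/\delta)+r/\epsilon^3)$ products are used.

(b) $\eta_f=\epsilon^2/512$ and $G$ is a point of $\cL_r$ nearest to $K$. Here $O(r\log(1/\delta)+r/\epsilon^6)$ products are used.
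\end{thm}
\begin{pf}
Write $\alpha_\nu=\rms\|H-G_\nu\|_F$. Since $G_{\nu-1}\in\cL_{2r}$,
\begin{equation*}
\dist(H_--G_{\nu-1},\cL_{3r})\le\dist(H_-,\cL_r).
\end{equation*}
Apply Proposition \ref{step} conditionally on $G_{\nu-1}$, and add $\|H-H_-\|_F^2$ to both sides of \eqref{stepF}. This gives
\begin{align}
\E\|H-K_\nu\|_F^2&\le\omega^2+\eta\alpha_{\nu-1}^2,\label{one}\\
\E|H-K_\nu|_{3r}^2&\le2\eta\alpha_{\nu-1}^2.\label{two}
\end{align}
For $\nu\le J$, Corollary \ref{compress} gives
\begin{equation*}
\|K_\nu-G_\nu\|_F\le\sqrt2\,(\|H-K_\nu\|_F+\omega).
\end{equation*}
Consequently,
\begin{equation*}
\alpha_\nu\le(1+\sqrt2)\Big(\omega+\frac{\alpha_{\nu-1}}5\Big)+\sqrt2\,\omega\le4\omega+\frac{\alpha_{\nu-1}}2 .
\end{equation*}
This proves \eqref{rate}, and so $\alpha_J\le8\omega+\delta\|H\|_F$.

In case (a), \eqref{one} bounds the error by $\sqrt{1+64\eta_f}\,\omega+\delta\|H\|_F$, which implies \eqref{goal}.

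For case (b), we use an observation valid in any real Hilbert space. Suppose that $\beta,\vartheta\ge0$ and
\begin{align*}
\|K-G\|^2&\le\|K-G'\|^2+\vartheta^2,\\
\langle H-K,G'-G\rangle&\le\beta\|G'-G\| .
\end{align*}
Put $a=\|H-G\|$ and $b=\|H-G'\|$. Expanding both squares about $K$ gives $a^2-b^2\le\vartheta^2+2\beta(a+b)$. Equivalently, $(a-\beta)^2\le(b+\beta)^2+\vartheta^2$. Hence
\begin{equation}\label{compare}
\|H-G\|\le\|H-G'\|+2\beta+\vartheta .
\end{equation}
Take for $G'$ a point of $\cL_r$ nearest to $H$, with $\vartheta=0$ and $\beta=|H-K|_{3r}$. By \eqref{two},
\begin{equation}\label{beta}
2\rms|H-K|_{3r}\le\tfrac\epsilon8\alpha_J\le\epsilon\omega+\delta\|H\|_F .
\end{equation}
This proves \eqref{goal}. Finally, a step uses $2l=O(r/\eta^3)$ products, and $K_\nu$ has order at most $2r+k=O(r/\eta)$.
\end{pf}

We now return to continuous time.

\begin{thm}\label{main}
Let $\Sigma$ have continuous coefficients on $[t_0,t_f]$. Let $r,\epsilon,\delta$ be as in Theorem \ref{matrix}, and let $\vartheta>0$. Fix any grid, with grid error $\Delta$. From forward and adjoint simulations alone, one obtains a model $\widehat\Sigma$ with continuous coefficients such that
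\begin{equation*}
\rms\|\Sigma-\widehat\Sigma\|\le(1+\epsilon)\,\mathrm{opt}_r+\delta\|\Sigma\|+3\Delta+\vartheta ,
\end{equation*}
in either of the following ways.

(a) With $O(r\log(1/\delta)+r/\epsilon^3)$ simulations, $\widehat\Sigma$ is explicit and has order $O(r/\epsilon)$.

(b) With $O(r\log(1/\delta)+r/\epsilon^6)$ simulations, $\widehat\Sigma$ has order $r$. It is any model of that order that minimizes the squared distance to the known kernel $K$ to within $\vartheta^2$.

The numbers of simulations do not depend on $n$, $m$, $p$, the horizon, the coefficients, the grid or $\vartheta$.
\end{thm}
\begin{pf}
Run Algorithm \ref{alg} on the matrix $H$ of Subsection \ref{grid}. Recall that $\|H\|_F\le\|\Sigma\|$, $\|h-H\|\le\Delta$ and, by \eqref{transfer}, $\omega\le\mathrm{opt}_r+\Delta$.

(a) Theorem \ref{matrix}(a) gives the claimed bound for $\|h-K\|$, without $\vartheta$. It remains to realize $K$ to within $\vartheta$. Grouping the $m$ steps of each cell in \eqref{rec} writes the blocks of $K$ as $C_iA_{i-1}\cdots A_{j+1}B_j$ for cells $i>j$. Double the state by setting
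\begin{equation*}
\tilde A_i=\begin{bmatrix}A_i&I\\0&0\end{bmatrix},\quad
\tilde B_i=\begin{bmatrix}0\\B_i\end{bmatrix},\quad
\tilde C_i=\begin{bmatrix}C_i&0\end{bmatrix}.
\end{equation*}
Then $\tilde C_i\tilde A_{i-1}\cdots\tilde A_j\tilde B_j$ is the block of $K$ for $i>j$, and it is zero for $i=j$. Perturb each $\tilde A_i$ slightly to make it invertible, and put $\Phi_i=\tilde A_{i-1}\cdots\tilde A_1$. On the $i$th cell, of length $\ell_i$, define
\begin{equation*}
\widehat C(t)=\ell_i^{-1/2}\tilde C_i\Phi_i,\qquad
\widehat B(t)=\ell_i^{-1/2}\Phi_i^{-1}\tilde B_i .
\end{equation*}
The impulse response of $(0,\widehat B,\widehat C)$ tends to $K$ as the perturbation vanishes. Finally, approximate $\widehat B$ and $\widehat C$ in $L_2$ by continuous functions. The total change of the kernel can be kept below $\vartheta$.

(b) Let $\hat h$ be the impulse response of $\widehat\Sigma$, and let $h'$ be that of any other model of order $r$. The difference $g=h'-\hat h$ has order $2r$. Its orthogonal projection onto causal partitioned matrices therefore lies in $\cL_{2r}$. Hence
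\begin{align*}
\langle h-K,g\rangle&=\langle h-H_-,g\rangle+\langle H_--K,g\rangle\\
&\le(\Delta+|H-K|_{3r})\|g\| .
\end{align*}
Apply \eqref{compare} in the space of kernels, and take the infimum over $h'$. This gives
\begin{equation*}
\|h-\hat h\|\le\mathrm{opt}_r+2\Delta+2|H-K|_{3r}+\vartheta .
\end{equation*}
The claim follows from \eqref{beta}.
\end{pf}

Proposition \ref{step} does not require $R$ to be causal, so both triangles of a matrix can be treated. Let $\mathcal Q_r$ be the set of quasiseparable $N\times N$ matrices $M$ of order $r$. This means that $(I-E_j)ME_j$ and $E_jM(I-E_j)$ have rank at most $r$ for all $j$.

\begin{cor}
For every $H\in\R^{N\times N}$, a variant of Algorithm \ref{alg} satisfies Theorem \ref{matrix} with $\mathcal Q_r$ in place of $\cL_r$. In particular, the number of products is independent of $N$.
\end{cor}
\begin{pf}
Let each row be a group. Then $\mathcal Q_q$ is the orthogonal sum of $\cL_q$, its transpose and the diagonal matrices. Estimate the two strict triangles by applying Proposition \ref{step} to $R$ and to $R^T$, with accuracy $\eta/3$. Estimate the diagonal of $R$ by that of $R\Omega\Omega^T$. The mean squared error of the latter is at most $2\|R\|_F^2/l\le\eta\|R\|_F^2/3$.

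Squared distances and squared seminorms add over the three parts. Hence the combined estimate satisfies \eqref{stepF} and \eqref{stepD}, with $R$ and $\mathcal Q_q$ in place of $R_-$ and $\cL_q$. Corollary \ref{compress} applies to each triangle separately. The proof of Theorem \ref{matrix} now carries over.
\end{pf}

We now discuss the arithmetic cost. The matrices $X_j$ and $V_j$ need not be formed, since \eqref{filter} propagates $SX_j^T$ and $X_j\Omega$ directly. In the compression, $P_jKZ_j^T$ is the free response of $K$ from the $k$ states reached under the rows of $Z_j$. Its Gram matrix follows from the observability Gramian of the small model $K$. Counting an eigendecomposition of size $k$ as $O(k^3)$, a step takes $O(lk^2)$ operations per row or column of $H$. Apart from the simulations, Algorithm \ref{alg} therefore has a cost that is linear in the number of cells and independent of $n$.

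\begin{rem}
The results have the following limits. The final minimization in case (b) is nonconvex. It needs no simulations, but no efficient method for it is claimed. The grid must resolve the system for $\Delta$ to be small. The term containing $\delta$ decays geometrically but does not vanish after finitely many steps. The constants and the powers of $\epsilon$ have not been optimized. Finally, Algorithm \ref{alg} differs from FH TSIA, whose convergence is not addressed here.
\end{rem}

\section{Examples}\label{examples}

The two examples are analytical. They apply to any randomized and adaptive method that uses at most $Q$ simulations and guarantees
\begin{equation}\label{guarantee}
\rms\|\Sigma-\widehat\Sigma\|\le\delta\|\Sigma\|
\end{equation}
for all systems of order $r$, where $\delta<1$. The order of $\widehat\Sigma$ is unrestricted. In both examples, $b_j$ are continuous orthonormal functions supported in the first half of the horizon, and $f_i$ are such functions supported in the second half.

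\subsection{\underline{Example 1:}}

Let $h(t,\tau)=\sum_{i,j\le r}f_i(t)Z_{ij}b_j(\tau)$, where $Z$ has independent standard Gaussian entries. This system has order $r$, and $\E\|\Sigma\|^2=r^2$. A simulation reveals one product with $Z$ or $Z^T$.

Suppose $Q\le r$. Each answer is a linear observation of $Z$, chosen from the earlier answers. Conditionally on all answers, the compression of $Z$ to the orthogonal complements of the queried directions is therefore still standard Gaussian. It has at least $(r-Q)^2$ entries, so every estimate has mean squared error at least $(r-Q)^2$. Thus \eqref{guarantee} forces
\begin{equation*}
Q\ge(1-\delta)r .
\end{equation*}
For fixed $\epsilon$ and $\delta$, the counts in Theorem \ref{main} are optimal up to a constant factor.

\subsection{\underline{Example 2:}}

Let $h(t,\tau)=f_1(t)\sum_{j\le d}z_jb_j(\tau)$, where $z\in\R^d$ is standard Gaussian. This system has order one for every $d$, and $\E\|\Sigma\|^2=d$. A forward simulation reveals one linear functional of $z$. A method without adjoint simulations therefore has mean squared error at least $d-Q$, and \eqref{guarantee} forces $Q\ge(1-\delta^2)d$. Since $d$ is arbitrary, no fixed number of forward simulations suffices, even for $r=1$.

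\section{Conclusion}\label{conclusion}

For fixed multiplicative and additive tolerances and a sufficiently fine grid, $\Theta(r)$ forward and adjoint simulations are necessary and sufficient to compete with the best LTV model of order $r$ in the finite horizon $H_2$ norm. The upper bound is attained by an iteration that needs neither an initial model nor the Gramians of the full system. Its analysis rests on a sketching inequality that is uniform over semiseparable contractions. It remains open whether the additive term $\delta\|\Sigma\|$ can be removed while the number of simulations stays independent of the horizon.

\end{document}
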